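# A one-estimate proof of the balancing principle for distance-regularized domain adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the target error guarantee for the balancing principle for domain adaptation of Zellinger et al. (2021). The usual argument bounds the distances between pairs of models, then bounds the error of the selected model, and finally passes from the parameter grid to the balancing value. We use one estimate instead: until the domain distance first comes within a factor $q$ of its balanced level, every model can stand in for the missing target labels. Two substitutions in this estimate give the theorem. The same proof yields a guarantee for non-monotone domain distances. We also show that two points left implicit in the original statement, the extent of the grid and the constant in the sampling term, cannot be ignored.

## 1 Introduction

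In *unsupervised domain adaptation*, a model is trained on labeled *source* data and unlabeled *target* data, and is judged by its target error. Many methods add to the source error a multiple of a distance between source and target features. Without target labels, this multiple cannot be tuned by ordinary validation.

Zellinger et al. [1] choose it by the Balancing Principle for Domain Adaptation (BPDA), a version of Lepskii's method [2]. Their main theorem bounds the target error of the selected model in terms of the domain distance at an unknown *balancing value*. Its proof follows the standard pattern for Lepskii's method.

In this work, we shorten that proof to one two-sided estimate and two substitutions. No auxiliary lemma or external result is used. The plan of comparing the selected model with an accepted reference model remains Lepskii's. The known proofs are already elementary, so the saving is modest. It comes from a different reference model and from merging two chains of inequalities into one.

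## 2 Summary of results

**Notation** Let $p_T$ be the target distribution on an input space $\mathcal X$, let $l_T:\mathcal X\to\mathcal Y$ be the target labeling function, and let $L\ge0$ be a loss with $L(y,y)=0$. We write $\varepsilon_T(f,g):=\mathbb E_{x\sim p_T}[L(f(x),g(x))]$ for the *cross-error* and $\varepsilon_T(f):=\varepsilon_T(f,l_T)$ for the *target error*. The corresponding average over a target sample $\mathbf x'$ of size $t$ is $\widehat\varepsilon_T(f,g)$. As in [1], the cross-error is assumed to satisfy the triangle inequality. The two instances used there are together equivalent to

$$|\varepsilon_T(f,g)-\varepsilon_T(f)|\le\varepsilon_T(g).\tag{1}$$

**Learning setup** For $\alpha\ge0$, let $f_\alpha=g_\alpha\circ\phi_\alpha$ solve

$$\min_{g\in\mathcal G,\,\phi\in\Phi}\ \widehat\varepsilon_S(g\circ\phi)+\alpha\, d(\phi(\mathbf x),\phi(\mathbf x')),\tag{2}$$

where $\widehat\varepsilon_S$ is the average loss on a labeled source sample with inputs $\mathbf x$, and $d$ is a distance. We are given a target error bound

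$$\varepsilon_T(f_\alpha)\le D(\alpha)+E(\alpha)\tag{3}$$

with a computable *domain distance* $D$ and unknown *learning errors* $E\le B$, where $B>0$. The BPDA picks a value $\alpha_{\mathrm{BP}}$ from a grid $0=\alpha_1<\dots<\alpha_w$. We abbreviate $f_i:=f_{\alpha_i}$.

**Problem** Suppose that $D$ drops by at most a factor $q>1$ between neighboring grid points. Theorem 1 of [1] asserts that, with probability at least $1-\delta$,

$$\varepsilon_T(f_{\alpha_{\mathrm{BP}}})\le D(\alpha^*)\left(3+\frac{3B}{D(0)}\right)q+\eta,\tag{4}$$

where $\alpha^*$ is the balancing value and $\eta$ is a generic bound on the sampling error (see Section 3). Two points of this statement have to be made precise.

- *The grid must be long enough.* The proof in [1] places $\alpha^*$ between two grid points, so it assumes $\alpha^*\le\alpha_w$. We need only the weaker condition $D(\alpha_w)\le qD(\alpha^*)$.
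- *The sampling term depends on how the criterion is evaluated.* The proof in [1] evaluates it with exact cross-errors (Eq. (14) of the supplement to [1]). In that case we obtain Eq. (4) as printed. With empirical cross-errors we obtain Eq. (4) with the sampling bound $2\eta$ in place of $\eta$.

Neither point is a loss caused by our proof. Section 5 shows that the grid condition cannot be omitted and that the factor $2$ cannot be lowered.

**Approach** We read $\widehat\varepsilon_T(f_i,f_j)$ as the validation error of $f_i$ on labels produced by $f_j$. Let $k$ be the *first* index with $D(\alpha_k)\le qD(\alpha^*)$. For $j\le k$, this validation error is close to the true error of *every* candidate $f_i$. We apply this fact to $f_k$ and to the selected model.

**Properties of the proof** Besides the theorem, the argument gives the following.

- Eq. (4) holds as printed for Algorithm 1 of [1], whose criterion has no slack term, whenever $D(0)\le2B$ (Corollary 1). The proof in [1] does not treat this criterion.
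- A guarantee holds without continuity, monotonicity or a balancing value (Corollary 2).

**Related work** The selection rule and the comparison with an accepted reference model are due to Lepskii [2]. The rule was brought to inverse problems in [3], formulated abstractly in [4, 5], and applied to kernel methods in [6], on which the proof in [1] is modeled. The shortest versions of the argument that we know are those of Blanchard, Mathé and Mücke [7, Theorem 3.2] and of Chichignoud, Lederer and Wainwright [8, Appendix A]. Both derive the acceptance of the reference model and the error of the selected model by separate chains of inequalities. A further case distinction in [7] passes from the grid to all parameters, while [8] compares only with a grid point.

Eq. (1) is a standard tool in domain adaptation theory [9]. Using a weakly regularized model to label target data for model selection is the idea of Wang [10]; see also [11]. We borrow this viewpoint for the analysis and leave the BPDA unchanged. For the interval-intersection form of Lepskii's method, guarantees under weakened monotonicity assumptions appear in [12] and [13, Appendix E.2]. Corollary 2 is a result of that kind for the BPDA.

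## 3 Preliminaries

**Sampling error bound** The realized sampling error is

$$\gamma:=\max_{i,j\le w}|\widehat\varepsilon_T(f_i,f_j)-\varepsilon_T(f_i,f_j)|.\tag{5}$$

The uniform concentration assumption of [1] provides a number $\eta=\eta_{t,\mathcal G,\delta}\ge0$ such that $\gamma\le\eta$ with probability at least $1-\delta$. Following [1], we take Eq. (3) as given. If it can fail, its failure probability is added to $\delta$.

**Balancing value** We assume that $D\ge0$ is non-increasing with $D(0)>0$. Put $b:=B/D(0)$ and $\overline E(\alpha):=\sup_{\beta\le\alpha}E(\beta)$. A *balancing value* is any $\alpha^*\ge0$ with

$$\overline E(\alpha^*)=b\,D(\alpha^*).\tag{6}$$

In [1], its existence is ensured by assuming that $D$ and $E$ are continuous and that $\lim_{\alpha\to\infty}D(\alpha)/D(0)<\sup_\alpha E(\alpha)/B$. We have no other use for these assumptions.

**Balancing principle estimate** Put $r_j:=(1+b)D(\alpha_j)$ and $r_*:=(1+b)D(\alpha^*)$. The first term on the right of Eq. (4) is then $3qr_*$.

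**Definition 1** ([1, Definition 2]). *An index $i$ is accepted if*

$$\widehat\varepsilon_T(f_i,f_j)\le2r_j+\eta\qquad\text{for all }j\le i.\tag{7}$$

*The balancing principle estimate is $\alpha_{\mathrm{BP}}:=\alpha_m$, where $m$ is the largest accepted index.*

Including $j=i$ changes nothing, since $\widehat\varepsilon_T(f_i,f_i)=0$. In particular, the index $1$ is always accepted.

## 4 Balancing principle by one estimate

We first prove the main theorem in Subsection 4.1. In Subsection 4.2, we state two further consequences of the argument.

### 4.1 Generalization guarantee

**Theorem 1.** *Let $\delta\in(0,1)$ and $q>1$, and let the grid satisfy*

$$D(\alpha_l)\le qD(\alpha_{l+1})\quad\text{for all }l<w,\qquad D(\alpha_w)\le qD(\alpha^*).\tag{8}$$

*Then, on the event $\gamma\le\eta$, and hence with probability at least $1-\delta$,*

$$\varepsilon_T(f_{\alpha_{\mathrm{BP}}})\le D(\alpha^*)\left(3+\frac{3B}{D(0)}\right)q+\eta+\gamma.\tag{9}$$

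*Proof.* Let $k$ be the first index with $r_k\le qr_*$, which exists by Eq. (8). Then $\alpha_k\le\alpha^*$, because either $k=1$, or $r_k\ge r_{k-1}/q>r_*$ and $D$ is non-increasing. For $j\le k$, Eqs. (3) and (6) therefore give

$$\varepsilon_T(f_j)\le D(\alpha_j)+bD(\alpha^*)\le r_j,\tag{10}$$

and so, by Eqs. (1) and (5),

$$|\widehat\varepsilon_T(f_i,f_j)-\varepsilon_T(f_i)|\le r_j+\gamma\qquad\text{for all }i\le w,\ j\le k.\tag{11}$$

Taking $i=k$ gives $\widehat\varepsilon_T(f_k,f_j)\le r_k+r_j+\gamma\le2r_j+\eta$, so $k$ is accepted and $k\le m$. Since $m$ is accepted, taking $(i,j)=(m,k)$ gives $\varepsilon_T(f_m)\le(2r_k+\eta)+r_k+\gamma\le3qr_*+\eta+\gamma$. $\square$

**The sampling term** The proof uses no property of $\widehat\varepsilon_T$ other than Eq. (5). It therefore also applies when Eq. (7) is evaluated with exact cross-errors. Then $\gamma=0$, and Eq. (9) is Eq. (4). With empirical cross-errors, $\eta+\gamma\le2\eta$, which is again a sampling error bound in the generic sense of [1].

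**Comparison with the usual proof** The usual reference model is the last one before the two normalized curves cross. The resulting bound is in terms of a grid value, which must then be related to $\alpha^*$. Our index $k$ satisfies the required inequality $r_k\le qr_*$ by definition. Moreover, Lemma 1 of [1] requires both models to lie before $\alpha^*$. It does not apply to the selected model, which therefore needs a second chain of inequalities. Eq. (11) restricts only one of the two models and serves both purposes. Table 1 summarizes the differences.

Table 1: Ingredients of the two proofs.

| | Usual proof, as in [1] | Proof above |
|---|---|---|
| Reference index | last before $\overline E/B$ crosses $D/D(0)$ | first with $D\le qD(\alpha^*)$ |
| Estimates derived | pairwise lemma and a separate error chain | Eq. (11) |
| Applications of Eq. (3) | three | one |
| Closing step from the grid to $\alpha^*$ | required | absorbed in the choice of $k$ |

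### 4.2 Consequences of the argument

**Criterion without slack** Algorithm 1 of [1] uses Eq. (7) without the summand $\eta$. The index $k$ may then be rejected, but in that case the selected model is already accurate.

**Corollary 1.** *Assume Eq. (8) and $D(0)\le2B$. Let $\alpha_{\mathrm{BP}}$ be selected with the threshold $2r_j$ in Eq. (7). Then Eq. (4) holds with probability at least $1-\delta$.*

Both target error bounds used in [1] have $B=3$, and $D(0)$ is at most $2$ plus a sampling term. The condition $D(0)\le2B$ thus holds for them whenever that term is at most $4$.

**Non-monotone domain distance** The experiments in [1] indicate that $D$ is not always monotone. Because $k$ is a first passage, the inequality $r_k\le r_j$ for $j\le k$ holds regardless.

**Corollary 2.** *Let $D\ge0$ with $D(0)>0$ and $E\le B$ be arbitrary functions that satisfy Eq. (3) on the grid and the first condition in Eq. (8). Then, with probability at least $1-\delta$, the estimate of Definition 1 satisfies*

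$$\varepsilon_T(f_{\alpha_{\mathrm{BP}}})\le3\,(D(0)+B)\,\min_{i\le w}\,\max\left\{\frac{D(\alpha_i)}{D(0)},\ q\max_{j\le i}\frac{E(\alpha_j)}{B}\right\}+2\eta.\tag{12}$$

Both corollaries are proved in the supplementary material below.

## 5 Counterexamples

This section justifies the two clarifications made in Section 2. It is not needed for the proof of Theorem 1.

### 5.1 Setup

Take $\mathcal X=\{0,1,2\}$, binary labels and the 0-1 loss. Let $g(x):=\mathbb 1[x=1]$, $\mathcal G:=\{g\}$ and $\Phi:=\{\mathrm{id},\,x\mapsto1\}$. The source distribution is the point mass at $2$, labeled by $g$. The target distribution puts mass $p$ on $0$ and mass $1-p$ on $1$. Let $d$ be the total variation distance between empirical distributions.

The objective in Eq. (2) equals $\alpha$ for the identity and $1$ for the constant map. We may thus take $f_\alpha=g$ for $\alpha\le1$ and $f_\alpha\equiv1$ for $\alpha>1$. These two models have cross-error $p$ and empirical cross-error $N/t$, where $N\sim\mathrm{Bin}(t,p)$.

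Below, $B=1$ and $a\in(0,1)$, and $D$ and $E$ are interpolated linearly between the stated values. All assumptions of Section 3 on $D$ and $E$ then hold, including continuity and the limit condition.

### 5.2 Results

**Proposition 1.** *Let $q>1$ and let $\alpha_{\mathrm{BP}}$ be as in Definition 1.*

*(a) Theorem 1 is false without the second condition in Eq. (8).*

*(b) Theorem 1 is false if $\eta+\gamma$ is replaced by $\kappa\eta$ with a constant $\kappa<2$.*

*(c) For $\kappa=1$, counterexamples exist for every $\delta<1/2$ and all large $t$, with $\eta=\sqrt{\log(2/\delta)/(2t)}$.*

*Proof.* (a) Let $p=1$ and $l_T\equiv1$. The two models have target errors $1$ and $0$, and $\eta=0$ is a valid sampling bound. Let $D=1$ on $[0,1]$ and $D=a$ on $[2,\infty)$. Let $E=a$ on $[0,2]$ and $E=1$ on $[3,\infty)$. Then Eq. (3) holds, $\alpha^*=2$ and $r_*=2a$. On the grid $\{0,1\}$, the selected model has error $1$, which exceeds $3qr_*=6qa$ for small $a$.

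For (b) and (c), let $l_T=g$, so that the two models have target errors $0$ and $p$. Let $D(0)=1$ and $D=a$ on $[1/2,\infty)$. Let $E=a$ on $[0,1/2]$ and $E=1$ on $[1,\infty)$. Then Eq. (3) holds, $\alpha^*=1/2$ and $r_*=2a$. A sufficiently fine partition of $[0,1/2]$, followed by $\alpha_w=2$, satisfies Eq. (8), and $\gamma=|N/t-p|$.

If $N\le t\eta$, then the index $w$ is accepted and the selected model has error $p$. Since $a$ can be arbitrarily small, it suffices to find $p>\kappa\eta$ with

$$\mathbb P(\gamma>\eta)\le\delta<\mathbb P(N\le t\eta).\tag{13}$$

(b) Take $t=2$, $\eta=1/2$, $\max\{1,\kappa\}/2<p<1$ and $\delta=(1-p)^2$. Then $\gamma>\eta$ exactly when $N=0$, which has probability $\delta$. Also, $\mathbb P(N\le1)=1-p^2>\delta$.

(c) Hoeffding's inequality [14], $\mathbb P(|N/t-p|>\eta)\le2e^{-2t\eta^2}$, gives the first inequality in Eq. (13) for every $p$. At $p=\eta$, the variance of $N$ tends to infinity with $t$, so the central limit theorem gives $\mathbb P(N\le t\eta)\to1/2$. Fix any $t$ large enough that $\eta<1$ and this probability exceeds $\delta$. By continuity in $p$, it still exceeds $\delta$ for some $p>\eta$. $\square$

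## 6 Conclusion and future work

The guarantee of the BPDA follows from one fact: every model up to a first-passage index provides approximate target labels for all candidates. This fact replaces the pairwise lemma and the separate error chain of the usual proof, and it extends to non-monotone domain distances. We make no claim for the criterion without slack when $D(0)>2B$. Finding the right sampling term in that range is left for future work.

# Supplementary material

Throughout, we work on the event $\gamma\le\eta$.

## A Criterion without slack

*Proof of Corollary 1.* Let $m$ be the selected index and let $k$ be as in the proof of Theorem 1. Eqs. (10) and (11) do not depend on the selection rule. If $m\ge k$, then Eq. (11) with $(i,j)=(m,k)$ gives $\varepsilon_T(f_m)\le3r_k+\gamma\le3qr_*+\eta$.

If $m<k$, then the index $m+1\le k$ is rejected. By Eqs. (1), (5) and (10) and the monotonicity of $D$, some $j\le m$ satisfies

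$$2(1+b)D(\alpha_j)<\widehat\varepsilon_T(f_{m+1},f_j)\le\varepsilon_T(f_{m+1})+\varepsilon_T(f_j)+\eta\le2D(\alpha_j)+2bD(\alpha^*)+\eta.$$

Since $2b\ge1$, it follows that $D(\alpha_m)\le D(\alpha_j)\le D(\alpha^*)+\eta$. Eq. (10) now gives $\varepsilon_T(f_m)\le D(\alpha_m)+bD(\alpha^*)\le r_*+\eta\le 3qr_*+\eta$. $\square$

## B Non-monotone domain distance

*Proof of Corollary 2.* Fix $i$ and let $\tau$ be the corresponding maximum in Eq. (12). Let $k\le i$ be the first index with $D(\alpha_k)/D(0)\le\tau$. For $1<j\le k$,

$$\frac{D(\alpha_j)}{D(0)}\ge\frac{D(\alpha_{j-1})}{q\,D(0)}>\frac{\tau}{q}\ge\frac{E(\alpha_j)}{B}.$$

Together with $E(\alpha_1)\le B=bD(\alpha_1)$, this shows that $E(\alpha_j)\le bD(\alpha_j)$ for all $j\le k$. By Eq. (3), $\varepsilon_T(f_j)\le r_j$ for these $j$, so Eq. (11) holds. The minimality of $k$ gives $r_k\le r_j$ for $j\le k$.

The two substitutions in the proof of Theorem 1 now yield $k\le m$ and

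$$\varepsilon_T(f_m)\le3r_k+\eta+\gamma\le3\,(D(0)+B)\,\tau+2\eta.$$

Minimizing over $i$ completes the proof. $\square$
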